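\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{A Strassen-Type Theorem for the Prices of a Convex Claim\\ in Local Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional local volatility martingales, understood as Lowther's almost-continuous diffusions, whose marginals are prescribed at finitely many dates. For a single integrable convex claim paid at the last date, we determine exactly which functions occur as its prices at the earlier dates. The answer is an explicit system of linear inequalities, so the attainable prices form a convex set. The marginals need only have first moments. The calibrated model has continuous paths if they are finitely supported; in general it may jump across gaps of its support. As an application, we obtain a necessary and sufficient condition for such a model to fit two index smiles together with a prescribed dependence of the VIX on the index.
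\end{abstract}

\section{Introduction}

The theory of martingales with given marginals rests on the theorem of V.~Strassen~\cite{Strassen}: two probability measures admit a martingale coupling exactly when they are in convex order. H.~Kellerer~\cite{Kellerer} extended this result to a continuum of marginals on the line. In finance, marginals are read off from call prices, and the formula of B.~Dupire~\cite{Dupire} turns a smooth surface of such prices into a local volatility model $dM_t=\sigma(t,M_t)\,dB_t$. G.~Lowther~\cite{Lowther} removed the smoothness assumptions. He showed that every weakly continuous family increasing in convex order is fitted by exactly one martingale that is an \emph{almost-continuous diffusion}. We call these processes local volatility martingales. They include all continuous strong Markov martingales.

Only finitely many maturities are traded, and then the model is far from unique. Much recent work is devoted to selecting one. The martingale Benamou--Brenier problem selects Bass martingales between consecutive marginals~\cite{BBHK,AMP}. Kolesnikov, Novikova and Sokolov~\cite{KNS} showed that a Bass martingale is still selected when the second marginal is known only through finitely many call prices, lying in the interior of the admissible set. These results leave open which prices the \emph{other} calibrated local volatility models can produce, and hence which further market data the class is able to fit.

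We answer this question for the prices of one convex claim. Fix dates $0=T_0<\dots<T_n$, marginals $\mu_0\cx\dots\cx\mu_n$ with finite first moments, and a convex payoff $g\in L^1(\mu_n)$. Every local volatility martingale with $M_{T_k}\sim\mu_k$ defines the \emph{price functions}
\begin{equation}\label{eq:prices}
u_k(x)=\E\bigl[g(M_{T_n})\mid M_{T_k}=x\bigr],\qquad k=0,\dots,n.
\end{equation}
The problem is to describe all sequences $(u_0,\dots,u_n)$ that arise in this way. The main example is $g(y)=-\frac{2}{T_n}\log y$, for which $u_0-g$ is the squared VIX as a function of the index.

Related problems have been studied without the local volatility restriction. Take two dates and write $\mu,\nu,u$ for $\mu_0,\mu_1,u_0$. By Strassen's theorem, $u$ is a price function in \emph{some} martingale model if and only if $(\mathrm{id},u)_\#\mu$ and $(\mathrm{id},g)_\#\nu$ are in convex order in the plane. As noted in~\cite{GMN}, this order has no simple family of test functions. Model-free bounds for VIX derivatives are obtained in~\cite{DMHL,GMN}, and joint calibration with an additional state variable in~\cite{Guyon,GLOW}. The VIX in the Dupire model of a complete surface is studied in~\cite{AG}. For one-dimensional diffusions, two necessary conditions are classical: prices of convex claims are convex~\cite{EJS,HobsonCoupling}, and transition kernels are totally positive~\cite{KM}. On a finite state space, total positivity also characterizes the invertible transition matrices of birth--death chains~\cite{FS}. It is, however, a nonlinear condition on the whole kernel, and it does not say for which $u$ such a kernel exists.

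Our main result, Theorem~\ref{thm:main}, reads as follows for two dates. A function $u\in L^1(\mu)$ is the price of $g$ in a local volatility martingale with marginals $\mu,\nu$ if and only if $u$ is convex, $u\ge g$, $\int u\,d\mu=\int g\,d\nu$, and
\begin{equation}\label{eq:wing}
\int_{x<a}(u-\ell)_+\,d\mu\le\int_{y<a}(g-\ell)_+\,d\nu,
\qquad
\int_{x>a}(u-\ell)_+\,d\mu\le\int_{y>a}(g-\ell)_+\,d\nu
\end{equation}
whenever $\ell$ is affine and $u(a)<\ell(a)$. Here $u$ is regarded as a function on the smallest interval carrying $\mu$, interpolated linearly across gaps of the support. For more dates, these conditions are imposed on each consecutive pair. The resulting model has continuous paths if the marginals are finitely supported, and may otherwise jump across gaps of its support.

The payoff $(g-\ell)_+$ has a left and a right wing. By Jensen's inequality, the sum of the two inequalities in \eqref{eq:wing} holds in every martingale model. Local volatility is thus characterized by convexity of $u$ together with Jensen's inequality \emph{on each wing separately}. We also show that \eqref{eq:wing} can be replaced by inequalities that are linear in the pair $(u,g)$. Consequently the attainable price functions form a convex set, although a mixture of local volatility martingales is in general not even Markov.

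Several further results follow. For two dates and finitely supported $\mu$, the attainable set is an explicit polytope. For arbitrary $\mu\cx\nu$, two couplings give the sharp local volatility bounds for all payoffs $f(x)g(y)$ with $f$ bounded and monotone and $g$ convex and integrable. The criterion extends to the finite-quote setting of~\cite{KNS} when the asset stays in a compact interval and $g$ is a nonnegative combination of the quoted calls. Finally, it gives an explicit test for joint calibration to two index smiles and a VIX smile, provided that the first marginal is atomless and the VIX is a nonincreasing function of the index.

Section~\ref{sec:problem_statement} describes the class of models and formulates the conditions. Section~\ref{sec:theorem} contains the characterization theorem, its proof and its corollaries. Section~\ref{sec:vix} relates the result to Bass martingales and to the VIX.

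\section{Problem statement and preliminaries}\label{sec:problem_statement}

For $\rho\in\mathcal P_1(\R)$, let $C_\rho(K):=\int(x-K)_+\,\rho(dx)$ be its call function and $Q_\rho$ its left-continuous quantile function. For measures with equal means, $\mu\cx\nu$ is equivalent to $C_\mu\le C_\nu$, and also to
\begin{equation}\label{eq:lorenz}
\int_0^rQ_\nu(s)\,ds\le\int_0^rQ_\mu(s)\,ds,\qquad r\in[0,1].
\end{equation}
The set of martingale couplings $\pi(dx,dy)=\mu(dx)\pi^x(dy)$ of $\mu$ and $\nu$ is denoted by $\Pi_{\mathcal M}(\mu,\nu)$. If $\pi^j\to\pi$ weakly and all $\pi^j$ have second marginal $\nu$, then
\begin{equation}\label{eq:limit}
\int f(x)g(y)\,d\pi^j\to\int f(x)g(y)\,d\pi,\qquad f\in C_b(\R),\quad g\in L^1(\nu),
\end{equation}
because $C_b(\R)$ is dense in $L^1(\nu)$.

\begin{definition}
A \emph{local volatility martingale} is a real c\`adl\`ag martingale $(M_t)_{t\ge0}$ that is an almost-continuous diffusion in the sense of \cite[Definition~1.1]{Lowther}. That is, it is strong Markov and continuous in probability, and two independent copies of it almost surely do not change their order without meeting.
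\end{definition}

We use this definition through the following result, and through the fact that it covers continuous strong Markov martingales.

\begin{proposition}[{\cite[Theorems 1.3 and 1.4]{Lowther}}]\label{prop:lowther}
Let $(\rho_t)_{t\ge0}\subset\mathcal P_1(\R)$ be weakly continuous and nondecreasing in convex order. There is a local volatility martingale $M$ with $M_t\sim\rho_t$ for all $t$, and it is unique in law. If $M^j$ are local volatility martingales and $\E(M^j_t-K)_+\to C_{\rho_t}(K)$ for all $t$ and $K$, then $M^j\to M$ in finite-dimensional distributions.
\end{proposition}

The \emph{balayage} of a bounded interval $(a,b)$ is the kernel that fixes every $x\notin(a,b)$ and sends $x\in(a,b)$ to the law on $\{a,b\}$ with mean $x$. Let $\mathcal B$ be the set of finite products of balayages, including the identity. A balayage replaces a function on $(a,b)$ by its chord. Hence kernels in $\mathcal B$ preserve convexity and do not increase Lipschitz constants.

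Every $P\in\mathcal B$ is the transition kernel, over any given time interval, of a continuous strong Markov martingale. Indeed, one balayage is realized on $[0,1]$ by a Brownian motion that is stopped outside $(a,b)$ and run with the clock $t/(1-t)$, and such pieces can be concatenated.

We call a coupling $\rho\otimes P:=\rho(dx)P(x,dy)$ \emph{elementary} if $\rho$ is finitely supported and $P\in\mathcal B$. Set
\[
\LL(\mu,\nu):=\{\pi\in\Pi_{\mathcal M}(\mu,\nu):\ \pi\text{ is a $W_1$-limit of elementary couplings}\}.
\]
This set is $W_1$-compact. The next lemma reduces our problem to a static one. It combines Proposition~\ref{prop:lowther} with the embedding of Chacon and Walsh~\cite{CW} and the quantization of Baker~\cite{Baker}.

\begin{lemma}\label{lem:dynamic}
Let $\pi_k\in\Pi_{\mathcal M}(\mu_{k-1},\mu_k)$, $k=1,\dots,n$. A local volatility martingale with $(M_{T_{k-1}},M_{T_k})\sim\pi_k$ for all $k$ exists if and only if $\pi_k\in\LL(\mu_{k-1},\mu_k)$ for all $k$. If all $\pi_k$ are elementary, it can be chosen continuous.
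\end{lemma}

\begin{proof}
The last assertion follows from the concatenation described above.

We first prove necessity. Any finitely supported measures $\rho\cx\rho'$ are joined by a kernel in $\mathcal B$. To see this, let $\ell$ be an affine piece of $C_{\rho'}$ with slope in $(-1,0)$. Then $\{\ell>C_\rho\}$ is a bounded, possibly empty, interval, and its balayage turns $C_\rho$ into $\max(C_\rho,\ell)$. After all such pieces have been used, the call function is $C_{\rho'}$.

Let $M$ be a local volatility martingale with marginals $\rho_t$. Let $\rho^j_t$ be obtained by averaging $Q_{\rho_t}$ over each of the intervals $(\frac{i-1}j,\frac ij)$. By \eqref{eq:lorenz}, $\rho_t^j$ is nondecreasing in $t$ in convex order, and $\rho^j_t\to\rho_t$ in $W_1$. For $j>T_n$, choose a finite grid of $[0,j]$ with mesh at most $1/j$ that contains all $T_k$. Joining the measures $\rho^j_t$ at consecutive grid times by kernels in $\mathcal B$ gives a continuous strong Markov martingale $M^j$, which we keep constant after time $j$. For $s<t<s'$ and large $j$, the call function of $M^j_t$ lies between those of $\rho^j_s$ and $\rho^j_{s'}$. It therefore converges to $C_{\rho_t}$, and for $t=0$ this is immediate. By Proposition~\ref{prop:lowther}, the elementary laws of $(M^j_{T_{k-1}},M^j_{T_k})$ converge weakly to $\pi_k$. Since their marginals converge in $W_1$, so do they.

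We now prove sufficiency. Let $\rho^j_k\otimes P^j_k\to\pi_k$ in $W_1$ with $P_k^j\in\mathcal B$. Let $M^j$ be a continuous strong Markov martingale that starts with law $\mu_0$, has kernel $P^j_k$ over $[T_{k-1},T_k]$, and is constant after $T_n$. For $P\in\mathcal B$ we have $W_1(\rho\otimes P,\rho'\otimes P)\le2W_1(\rho,\rho')$. By induction on $k$, the law of $(M^j_{T_{k-1}},M^j_{T_k})$ thus tends to $\pi_k$ in $W_1$.

Put $\varphi(x):=\sqrt{1+x^2}$. The function $t\mapsto t+\E\varphi(M^j_t)$ is continuous and strictly increasing. Reparametrize each $[T_{k-1},T_k]$ so that this function becomes affine, and keep the name $M^j$ for the time-changed process. Its call functions $C^j(t,\cdot)$ satisfy
\[
\int\bigl(C^j(t,K)-C^j(s,K)\bigr)\varphi''(K)\,dK=\E\varphi(M^j_t)-\E\varphi(M^j_s)\le A(t-s),\qquad s<t,
\]
with $A$ independent of $j$. The difference under the integral is nonnegative and $1$-Lipschitz in $K$, and $\varphi''$ is positive and continuous. Hence the functions $C^j$ are locally equicontinuous. A subsequence converges to a continuous function that is convex in $K$, nondecreasing in $t$, and lies between $C_{\mu_0}$ and $C_{\mu_n}$. It is the call surface of a family as in Proposition~\ref{prop:lowther}. The corresponding martingale is the limit of this subsequence of $M^j$, so it has the couplings $\pi_k$.
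\end{proof}

Price functions are defined only almost everywhere, so we need a convention about convexity. Let $J_\rho$ be the smallest interval of full $\rho$-measure, and let $S_\rho:=J_\rho\cap\operatorname{supp}\rho$. An endpoint belongs to $J_\rho$ exactly when it is an atom, and $Q_\rho$ takes values in $S_\rho$ on $(0,1)$. The components of $J_\rho\setminus S_\rho$, called \emph{gaps}, are open intervals with endpoints in $S_\rho$. If $\mu\cx\nu$, then $J_\mu\subset J_\nu$.

We call $u\in L^1(\rho)$ \emph{convex} if it has a version that is finite and convex on $J_\rho$. All such versions agree on $S_\rho$. Unless stated otherwise, we use the one that is affine on the closure of every gap.

\begin{lemma}\label{lem:convex}
Let $\rho\in\mathcal P_1(\R)$.
\begin{enumerate}[label=(\roman*)]
\item The convex elements of $L^1(\rho)$ form the closure of the set of convex Lipschitz functions on $\R$.
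\item Let $u\in L^1(\rho)$ be convex, and let $h$ be any finite convex function on $J_\rho$. If $u(a)<h(a)$ for some $a\in J_\rho$, then $\rho(u<h)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $J_\rho$ is not a point.

(i) An $L^1$-limit of convex functions satisfies the three-point convexity inequality on a set $S\subset J_\rho$ of full measure. The lower boundary of the convex hull of its graph over $S$ is a convex version on $\operatorname{conv}S=J_\rho$. Conversely, restrict a convex $u$ to compact intervals that increase to the interior of $J_\rho$. Extend each restriction affinely on both sides, using the chord to the endpoint of $J_\rho$ if that endpoint belongs to $J_\rho$, and a tangent otherwise. These convex Lipschitz functions $u^j$ converge to $u$ on $J_\rho$. They lie between a fixed affine function and $\max(u,u^1)$, so they converge in $L^1(\rho)$.

(ii) The function $u-h$ is concave on the closure of each gap, so we may assume that $a\in S_\rho$. Then either $a$ is an atom, or it is an interior point of $J_\rho$ and $u-h$ is continuous at $a$.
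\end{proof}

We shall need the two classical properties of diffusions mentioned in the introduction, in the following form. For sets, $A<A'$ means that $x<x'$ for all $x\in A$ and $x'\in A'$.

\begin{lemma}\label{lem:classical}
Let $\pi\in\LL(\mu,\nu)$.
\begin{enumerate}[label=(\roman*)]
\item If $g\in L^1(\nu)$ is convex, then $u(x):=\int g\,d\pi^x$ is convex in $L^1(\mu)$. If $g$ is a convex Lipschitz function on $\R$, then $u$ has a version with the same Lipschitz bound.
\item Let $A_1<A_2$ and $B_1<B_2$ be Borel sets and $h\in L^1(\nu)$. Then the numbers $I_{ij}:=\int_{A_i\times B_j}|h(y)|\,d\pi$ satisfy $I_{12}I_{21}\le I_{11}I_{22}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho^j\otimes P^j\to\pi$ in $W_1$ be elementary couplings.

(i) If $g$ is convex and Lipschitz, the functions $P^jg$ are convex and equi-Lipschitz, and $\int P^jg\,d\rho^j$ converges. A subsequence therefore converges locally uniformly. Testing against $f\in C_c(\R)$ shows that the limit is a version of $u$. The general case follows from Lemma~\ref{lem:convex}(i), since $g\mapsto u$ is a contraction from $L^1(\nu)$ to $L^1(\mu)$.

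(ii) On a finite set of starting points, a balayage is a matrix with nonnegative $2\times2$ minors. By the Cauchy--Binet formula, the same is true of the matrix of an elementary coupling. For such a coupling we therefore have
\[
\det\Bigl(\int\phi_i(x)\psi_l(y)\,d(\rho^j\otimes P^j)\Bigr)_{i,l=1,2}\ge0
\]
whenever $\phi_i,\psi_l\in C_c(\R)$ are nonnegative, $\operatorname{supp}\phi_1<\operatorname{supp}\phi_2$ and $\operatorname{supp}\psi_1<\operatorname{supp}\psi_2$. The inequality passes to $\pi$. It extends to indicators of ordered compact sets by approximation from above, and to Borel sets by inner regularity. Linearity in each $\psi_l$ and monotone convergence then give it for $\psi_l=|h|\mathbf 1_{B_l}$.
\end{proof}

We can now formulate the conditions. Let $\mu\cx\nu$, $u\in L^1(\mu)$ and $g\in L^1(\nu)$. The \emph{basic conditions} on the pair $(u,g)$ are
\begin{equation}\label{eq:basic}
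u\text{ and }g\text{ are convex},\qquad u\ge g\ \text{ on }J_\mu,\qquad\int u\,d\mu=\int g\,d\nu.
\end{equation}
The \emph{wing inequalities} are \eqref{eq:wing}, for all $a\in J_\mu$ and all affine $\ell$ with $u(a)<\ell(a)$.

For distinct $a\in J_\mu$ and $b\in S_\nu$, let $\ell_{ab}$ be the affine function with $\ell_{ab}(a)=u(a)$ and $\ell_{ab}(b)=g(b)$. The \emph{chord inequalities} are
\begin{equation}\label{eq:chord}
\begin{aligned}
\int_{x<a}(u-\ell_{ab})\,d\mu&\le\int_{y<b}(g-\ell_{ab})\,d\nu\qquad\text{if }b<a,\\
\int_{x>a}(u-\ell_{ab})\,d\mu&\le\int_{y>b}(g-\ell_{ab})\,d\nu\qquad\text{if }b>a.
\end{aligned}
\end{equation}
Since $\ell_{ab}$ depends linearly on $(u,g)$, each of these is a linear inequality in $(u,g)$.

\section{Characterization theorem}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Let $\mu_0\cx\dots\cx\mu_n$ belong to $\mathcal P_1(\R)$, let $u_k\in L^1(\mu_k)$, and assume that $u_n$ is convex. The following statements are equivalent.
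\begin{enumerate}[label=(\roman*)]
\item There is a local volatility martingale $M$ such that $M_{T_k}\sim\mu_k$ and $u_k(M_{T_k})=\E[u_n(M_{T_n})\mid M_{T_k}]$ for all $k$.
\item For $k=1,\dots,n$, the pair $(u_{k-1},u_k)$ satisfies the basic conditions and the wing inequalities with respect to $(\mu_{k-1},\mu_k)$.
\item For $k=1,\dots,n$, the pair $(u_{k-1},u_k)$ satisfies the basic conditions and the chord inequalities with respect to $(\mu_{k-1},\mu_k)$.
\end{enumerate}
If all $\mu_k$ are finitely supported, then $M$ in (i) can be chosen with continuous paths.
\end{theorem}

The proof treats one period at a time, so we fix $\mu\cx\nu$ and a convex $g\in L^1(\nu)$. The argument works with any version of $g$ that is finite and convex on $J_\nu$; the convention about gaps matters only for $u$. We begin with necessity.

\begin{lemma}\label{lem:necessity}
If $\pi\in\LL(\mu,\nu)$ and $u(x)=\int g\,d\pi^x$, then $(u,g)$ satisfies \eqref{eq:basic} and the wing inequalities.
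\end{lemma}

\begin{proof}
The function $u$ is convex by Lemma~\ref{lem:classical}(i), and the integrals in \eqref{eq:basic} agree. Jensen's inequality gives $u\ge g$ $\mu$-a.e., hence everywhere on $J_\mu$ by Lemma~\ref{lem:convex}(ii).

Let $u(a)<\ell(a)$ and put $h:=g-\ell$, so that $h(a)<0$. Consider the following subsets of $J_\mu$ and $J_\nu$, respectively:
\begin{gather*}
A_1:=\{x<a:\ u(x)>\ell(x)\},\qquad A_2:=\{u<\ell\},\\
B_0:=\{y<a:\ h(y)>0\},\qquad B_1:=\{h\le0\},\qquad B_2:=\{y>a:\ h(y)>0\}.
\end{gather*}
By convexity, $A_1<A_2$ and $B_0<B_1<B_2$. With $I_{ij}:=\int_{A_i\times B_j}|h|\,d\pi$, the martingale property gives
\[
\int_{A_i}(u-\ell)\,d\mu=I_{i0}-I_{i1}+I_{i2},\qquad i=1,2.
\]
For $i=2$ the left-hand side is negative by Lemma~\ref{lem:convex}(ii), so $I_{22}<I_{21}$. Lemma~\ref{lem:classical}(ii) then yields $I_{12}\le I_{11}$. Therefore
\[
\int_{A_1}(u-\ell)\,d\mu\le I_{10}\le\int_{B_0}h\,d\nu,
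\]
which is the left inequality in \eqref{eq:wing}. The right one follows by reflection.
\end{proof}

For sufficiency we discretize $\mu$. Let $u\in L^1(\mu)$ satisfy $\int u\,d\mu=\int g\,d\nu$. Take a finite partition of $\R$ into intervals, and let $\Delta_1<\dots<\Delta_m$ be the cells of positive $\mu$-measure. Set
\[
p_i:=\mu(\Delta_i),\qquad q_i:=p_1+\dots+p_i,\qquad
x_i:=\frac1{p_i}\int_{\Delta_i}x\,d\mu,\qquad z_i:=\frac1{p_i}\int_{\Delta_i}u\,d\mu,
\]
with $q_0:=0$. Then $x_1<\dots<x_m$ and $\hat\mu:=\sum_ip_i\delta_{x_i}\cx\mu\cx\nu$. For $i<m$, put
\[
d_i:=x_{i+1}-x_i,\qquad s_i:=(z_{i+1}-z_i)/d_i.
\]
Write $Q:=Q_\nu$. We encode the data by a polygon and a curve in $\R^3$:
\[
w_i:=p_i(1,x_i,z_i),\qquad U_i:=w_1+\dots+w_i,\qquad
V(r):=\int_0^r\bigl(1,Q(s),g(Q(s))\bigr)\,ds.
\]
They have the same endpoints, $U_0=0=V(0)$ and $U_m=V(1)$. The position of the curve relative to the line through the $i$th edge is given by
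\begin{equation}\label{eq:position}
V(r)=U_i+(r-q_i)(1,x_i,z_i)+\bigl(0,G_i(r),H_i(r)\bigr),
\end{equation}
where
\[
G_i(r):=\int_0^r(Q-x_i)\,ds-\sum_{j<i}p_j(x_j-x_i),\qquad
H_i(r):=\int_0^r(g(Q)-z_i)\,ds-\sum_{j<i}p_j(z_j-z_i).
\]
The function $G_i$ is convex and continuous, and it is nonnegative at $0$ and $1$. By \eqref{eq:lorenz} for $\hat\mu\cx\nu$, it is nonpositive on $[q_{i-1},q_i]$. Hence
\[
\{G_i\le0\}=[r_i^-,r_i^+]\supset[q_{i-1},q_i],\qquad G_i(r_i^\pm)=0.
\]
The numbers $r_i^\pm$ depend only on $\hat\mu$ and $\nu$.

\begin{lemma}\label{lem:discrete}
If $(u,g)$ satisfies \eqref{eq:basic} and \eqref{eq:chord}, then
\begin{equation}\label{eq:finite}
s_1\le\dots\le s_{m-1},\qquad H_{i+1}(r_{i+1}^-)\ge0\ge H_i(r_i^+),\quad i=1,\dots,m-1.
\end{equation}
\end{lemma}

\begin{proof}
For $x<x'<x''$ in $J_\mu$, the determinant with rows $(1,x,u(x))$, $(1,x',u(x'))$, $(1,x'',u(x''))$ is nonnegative. Integrating it over three consecutive cells gives $s_{i-1}\le s_i$.

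Fix $i\ge2$; we show that $H_i(r_i^-)\ge0$. Note that $z_i\ge u(x_i)\ge g(x_i)$. Let $b\in S_\nu$ with $b<x_i$, and let $\ell$ be affine with $\ell(b)=g(b)$ and $\ell(x_i)>z_i$. The set $A:=\{x\in J_\mu:u(x)<\ell(x)\}$ is an interval containing $x_i$. It lies in $(b,\infty)$, because $u\ge g$, and $g\ge\ell$ on $J_\nu\cap(-\infty,b]$ by convexity. For $a\in A$ we have $\ell_{ab}(x)=\ell(x)-t(x-b)$ with some $t>0$. Thus \eqref{eq:chord} gives
\[
\int_{x<a}(u-\ell)\,d\mu-\int_{y<b}(g-\ell)\,d\nu
\le t\Bigl(\int_{x<a}(b-x)\,d\mu-\int(b-y)_+\,d\nu\Bigr)\le0,
\]
where the last step uses $\mu\cx\nu$. The supremum of the first integral over $a\in A$ is $\int_{x<x_i}(u-\ell)_+\,d\mu$. The cells $\Delta_j$, $j<i$, lie to the left of $x_i$, so
\begin{equation}\label{eq:cells}
\sum_{j<i}p_j\bigl(z_j-\ell(x_j)\bigr)\le\int_{y<b}(g-\ell)\,d\nu.
\end{equation}
By continuity in $\ell$, this remains true when $\ell(x_i)=z_i$.

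Since $G_i(0)>0$, we have $r_i^->0$. For $0<r<r_i^-$, the left derivative $Q(r)-x_i$ of $G_i$ is negative, so we may take $b=Q(r)$. As $g-\ell$ vanishes at $b$, the right-hand side of \eqref{eq:cells} equals $\int_0^r(g-\ell)(Q(s))\,ds$. Hence \eqref{eq:cells} with $\ell(x_i)=z_i$ reads
\[
H_i(r)\ge\frac{z_i-g(b)}{x_i-b}\,G_i(r)\ge\frac{g(x_i)-g(b)}{x_i-b}\,G_i(r).
\]
The last quotient is nondecreasing in $b$, so it is bounded below as $r\uparrow r_i^-$. Since $G_i(r)\downarrow0$, we obtain $H_i(r_i^-)\ge0$.

Finally, reflect the real line, so that the order of the cells is reversed. Because $U_m=V(1)$, the functions attached to the cell $\Delta_i$ become $G_i(1-r)$ and $-H_i(1-r)$. What we have just proved therefore gives $H_i(r_i^+)\le0$ for $i<m$.
\end{proof}

The next step finds, for each vertex of the polygon, a point of the curve in the plane of the two adjacent edges. Comparing \eqref{eq:position} for $i$ and $i+1$, we get
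\begin{equation}\label{eq:difference}
G_i(r)-G_{i+1}(r)=d_i(r-q_i),\qquad H_i(r)-H_{i+1}(r)=s_id_i(r-q_i).
\end{equation}
The first identity shows that $r_i^-\le r_{i+1}^-$ and $r_i^+\le r_{i+1}^+$. Consequently,
\[
E_i:=\{G_i\le0\}\cap\{G_{i+1}\le0\}=[r_{i+1}^-,r_i^+]\ni q_i.
\]
By \eqref{eq:difference}, we may define
\[
D_i:=H_i-s_iG_i=H_{i+1}-s_iG_{i+1},
\]
and \eqref{eq:position} takes the form
\begin{equation}\label{eq:plane}
V(r)=U_i-\frac{G_{i+1}(r)}{d_ip_i}\,w_i+\frac{G_i(r)}{d_ip_{i+1}}\,w_{i+1}+\bigl(0,0,D_i(r)\bigr).
\end{equation}

\begin{lemma}\label{lem:roots}
If \eqref{eq:finite} holds, there are $r_1\le\dots\le r_{m-1}$ with $r_i\in E_i$ and $D_i(r_i)=0$.
\end{lemma}

\begin{proof}
At the endpoints of $E_i$ we have
\[
D_i(r_{i+1}^-)=H_{i+1}(r_{i+1}^-)\ge0,\qquad D_i(r_i^+)=H_i(r_i^+)\le0.
\]
The intermediate value theorem gives $r_1$. Suppose that $r_{i-1}$ has been chosen. Then $r_{i-1}\le r_{i-1}^+\le r_i^+$ and $G_i(r_{i-1})\le0$. Since $D_{i-1}=H_i-s_{i-1}G_i$ vanishes at $r_{i-1}$,
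\[
D_i(r_{i-1})=-(s_i-s_{i-1})\,G_i(r_{i-1})\ge0.
\]
Thus $D_i$ has a zero between $\max(r_{i-1},r_{i+1}^-)$ and $r_i^+$, which we take as $r_i$.
\end{proof}

We now build a coupling from any numbers $r_1\le\dots\le r_{m-1}$ with $r_i\in E_i$. Put $r_0:=0$, $r_m:=1$, $\kappa_0:=0$, and for $i=1,\dots,m-1$ define the nonnegative numbers
\[
\alpha_i:=-\frac{G_{i+1}(r_i)}{d_ip_i},\qquad
\beta_i:=-\frac{G_i(r_i)}{d_ip_{i+1}},\qquad
\theta_i:=\frac{\alpha_i}{1+\alpha_i+\kappa_{i-1}},\qquad
\kappa_i:=(1-\theta_i)\beta_i.
\]
Let $\nu_r$ be the image of Lebesgue measure on $(0,r)$ under $Q$. Start with the measures $\eta_i:=\nu_{r_i}$, $i=0,\dots,m$, and update them one at a time in two passes:
\begin{equation}\label{eq:passes}
\begin{aligned}
\eta_i&\leftarrow\theta_i\eta_{i-1}+(1-\theta_i)\eta_i,&\qquad&i=1,\dots,m-1,\\
\eta_i&\leftarrow\frac{\eta_i+\kappa_i\eta_{i+1}}{1+\kappa_i},&&i=m-1,\dots,1.
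\end{aligned}
\end{equation}
Each update preserves the inequalities $0=\eta_0\le\eta_1\le\dots\le\eta_m=\nu$. With the final measures, set
\[
\hat\pi:=\sum_{i=1}^m\delta_{x_i}\otimes(\eta_i-\eta_{i-1}).
\]

\begin{lemma}\label{lem:passes}
The measure $\hat\pi$ belongs to $\LL(\hat\mu,\nu)$, and it is elementary if $\nu$ is finitely supported. If $D_i(r_i)=0$ for all $i<m$, then $\int g\,d\hat\pi^{x_i}=z_i$ for all $i$.
\end{lemma}

\begin{proof}
Write $\Phi(\eta):=\int(1,y,g(y))\,\eta(dy)$, and suppose first that all $D_i(r_i)$ vanish. By \eqref{eq:plane}, we initially have
\[
\Phi(\eta_i)=V(r_i)=U_i+\alpha_iw_i-\beta_iw_{i+1},\qquad 0<i<m.
\]
We claim that $\Phi(\eta_i)=U_i-\kappa_iw_{i+1}$ for $i<m$ after the first pass. This holds for $i=0$. If it holds for $i-1$, then $\Phi(\eta_{i-1})=U_i-(1+\kappa_{i-1})w_i$. In the update of $\eta_i$ the terms with $w_i$ cancel, since $\theta_i(1+\kappa_{i-1})=(1-\theta_i)\alpha_i$. This proves the claim.

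Starting from $\Phi(\eta_m)=U_m$, the second pass then gives $\Phi(\eta_i)=U_i$ for every $i$. Thus $\eta_i-\eta_{i-1}$ has mass $p_i$ and barycentre $x_i$, and its integral of $g$ is $p_iz_i$. The first two coordinates of this computation do not involve $D_i$, so $\hat\pi\in\Pi_{\mathcal M}(\hat\mu,\nu)$ in all cases.

Suppose now that $\nu$ is finitely supported. Call a finite sequence of finitely supported nonnegative measures $\zeta_l$ \emph{ordered} if the nonzero ones have nondecreasing barycentres $y_l$, and there is one $P\in\mathcal B$ such that
\[
\zeta_l=\zeta_l(\R)\,P(y_l,\cdot)\qquad\text{whenever }\zeta_l\ne0.
\]
This property is preserved when a fraction of one member is transferred to an adjacent member. If one of the two is zero, or if their barycentres coincide, the same $P$ works. Otherwise let their barycentres be $y<y'$, and let $B$ be the balayage of $(y,y')$. The recipient becomes a nonnegative combination of $P(y,\cdot)$ and $P(y',\cdot)$. It is therefore a multiple of $(BP)(\bar y,\cdot)$, where $\bar y\in[y,y']$ is its new barycentre. All other barycentres are unchanged and lie outside $(y,y')$, so $BP$ works.

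Cut $(0,1)$ at the points $r_i$ and at the jumps of $Q$. The images of the pieces under $Q$ are point masses and form an ordered sequence, with $P$ the identity. Merging adjacent members shows that the sequence $(\nu_{r_i}-\nu_{r_{i-1}})_i$ is ordered. Each update in \eqref{eq:passes} transfers a fraction of one increment $\eta_l-\eta_{l-1}$ to an adjacent increment. Hence the final increments are ordered, which means that $\hat\pi=\hat\mu\otimes P$ with $P\in\mathcal B$.

For general $\nu$, let $Q^j$ be the average of $Q$ over a finite partition of $(0,1)$ into intervals, with mesh at most $1/j$ and with all $r_i$ among its endpoints. Replacing $Q$ by $Q^j$ does not change the masses and first moments of the measures $\nu_{r_i}$. The same updates therefore produce elementary couplings with first marginal $\hat\mu$. Each final increment is the image under $Q^j$ of a bounded density on $(0,1)$ that does not depend on $j$. Since $Q^j\to Q$ in $L^1(0,1)$, these couplings converge to $\hat\pi$ in $W_1$.
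\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). By the Markov property, $u_{k-1}(M_{T_{k-1}})=\E[u_k(M_{T_k})\mid M_{T_{k-1}}]$. Lemmas~\ref{lem:dynamic} and~\ref{lem:necessity}, applied successively for $k=n,\dots,1$, give (ii).

Assume (ii) and consider one pair $(u,g)$. Let $a\in J_\mu$, $b\in S_\nu$ and $b<a$. Let $\ell$ be affine with $\ell(b)=g(b)$ and $\ell(a)=u(a)+\varepsilon$, where $\varepsilon>0$. The convex function $g-\ell$ vanishes at $b$ and is negative at $a$. It is thus nonnegative to the left of $b$ and nonpositive on $[b,a]$. By \eqref{eq:wing},
\[
\int_{x<a}(u-\ell)\,d\mu\le\int_{y<a}(g-\ell)_+\,d\nu=\int_{y<b}(g-\ell)\,d\nu.
\]
Letting $\varepsilon\downarrow0$ gives the first inequality in \eqref{eq:chord}. The second is symmetric, so (iii) holds.

Assume (iii) and again consider one pair. Choose a refining sequence of finite interval partitions of $\R$ that generates the Borel $\sigma$-algebra. Let $X\sim\mu$, and let $X^j$ be its conditional expectation with respect to the $j$th partition, so that $X^j\to X$ almost surely and in $L^1$. Lemmas~\ref{lem:discrete}--\ref{lem:passes} give $\hat\pi^j\in\LL(\operatorname{Law}(X^j),\nu)$ with
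\[
\int f(x)g(y)\,d\hat\pi^j=\E\bigl[f(X^j)u(X)\bigr],\qquad f\in C_b(\R).
\]
The marginals converge in $W_1$, so a subsequence of $\hat\pi^j$ converges in $W_1$ to some $\pi\in\LL(\mu,\nu)$. By \eqref{eq:limit}, we get $\int f(x)g(y)\,d\pi=\int fu\,d\mu$ for all $f\in C_b(\R)$. That is, $\int g\,d\pi^x=u(x)$ for $\mu$-a.e.\ $x$.

Apply Lemma~\ref{lem:dynamic} to the $n$ couplings obtained in this way. The Markov property of the resulting martingale gives (i). If all marginals are finitely supported, use partitions that separate the atoms. The couplings are then elementary, and $M$ can be chosen continuous.
\end{proof}

\begin{remark}
The updates \eqref{eq:passes} are corner cuts in the sense of~\cite{GM}. Together they perform Gaussian elimination for a tridiagonal system; systems of this kind are used for vanilla calibration in~\cite{AH}. The sign conditions in \eqref{eq:finite} say that the line through each edge of the polygon passes below the curve $V$ on the left and above it on the right. Similar conditions on a line and a convex curve appear in the study of the amplituhedron~\cite{ATT}. No result of these papers is used here.
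\end{remark}

For a convex $g\in L^1(\mu_n)$, let $\mathcal U(g)$ be the set of all sequences \eqref{eq:prices} generated by local volatility martingales with marginals $\mu_0,\dots,\mu_n$.

\begin{corollary}\label{cor:convex}
The set $\mathcal U(g)$ is a nonempty, convex and compact subset of $\prod_kL^1(\mu_k)$. If $n=1$ and $\mu_0=\sum_{i=1}^mp_i\delta_{x_i}$ has $m\ge2$ atoms, the attainable vectors $(z_i)=(u_0(x_i))$ form the polytope given by $\sum_ip_iz_i=\int g\,d\mu_1$ and the $3m-4$ linear inequalities \eqref{eq:finite}.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:lowther}, applied to the piecewise linear interpolation of the marginals in time, shows that the set is nonempty. Convexity follows from Theorem~\ref{thm:main}(iii). The inequalities \eqref{eq:finite} are necessary by the theorem and Lemma~\ref{lem:discrete}. They are sufficient by Lemmas~\ref{lem:roots}, \ref{lem:passes} and~\ref{lem:dynamic}.

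If $g$ is Lipschitz, the functions $u_k$ are equi-Lipschitz by Lemma~\ref{lem:classical}(i) and have a fixed integral, so they form a relatively compact set. In any model, changing $g$ by $\varepsilon$ in $L^1(\mu_n)$ changes $u_k$ by at most $\varepsilon$ in $L^1(\mu_k)$. By Lemma~\ref{lem:convex}(i), $\mathcal U(g)$ is therefore totally bounded in general. It is closed by compactness of the sets $\LL(\mu_{k-1},\mu_k)$, together with \eqref{eq:limit} and Lemma~\ref{lem:dynamic}.
\end{proof}

The extreme choices of the $r_i$ give couplings that play the role of the curtain couplings of~\cite{BJ} within the local volatility class. Only one pass in \eqref{eq:passes} is then needed, and the construction is a discrete form of Hobson's embedding~\cite{HobsonMax}.

\begin{corollary}\label{cor:extremal}
For any $\mu\cx\nu$ in $\mathcal P_1(\R)$ there are $\pi^-,\pi^+\in\LL(\mu,\nu)$ such that
\[
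\int f(x)g(y)\,d\pi^-\le\int f(x)g(y)\,d\pi\le\int f(x)g(y)\,d\pi^+
\]
for all $\pi\in\LL(\mu,\nu)$, all bounded nondecreasing $f$, and all convex $g\in L^1(\nu)$.
\end{corollary}

\begin{proof}
Fix a partition and take $r_i:=r_{i+1}^-$. Then $\alpha_i=0$, the coupling $\hat\pi$ does not depend on $g$, and its final measures satisfy
\[
(1+\beta_i)\eta_i=\nu_{r_i}+\beta_i\eta_{i+1}.
\]
Let $u(x)=\int g\,d\pi^x$ and $Z_i:=\sum_{j\le i}p_jz_j$. By the theorem and Lemma~\ref{lem:discrete}, $D_i(r_i)\ge0$. The third coordinate of \eqref{eq:plane} then gives
\[
(1+\beta_i)Z_i\le\int g\,d\nu_{r_i}+\beta_iZ_{i+1}.
\]
Downward induction yields $Z_i\le\int g\,d\eta_i$, with equality for $i=m$. Summing by parts, we get
\[
\sum_if(x_i)p_iz_i\ge\int f(x)g(y)\,d\hat\pi.
\]
Let $\pi^-$ be a limit point of these couplings along the partitions used in the proof of the theorem. For continuous $f$, the lower bound follows from \eqref{eq:limit}. A general $f$ is a bounded pointwise limit of continuous nondecreasing functions. The coupling $\pi^+$ is obtained by reflection.
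\end{proof}

We next turn to the setting of~\cite{KNS}, where only call prices $c_1,\dots,c_N$ at strikes $K_1<\dots<K_N$ are given at the second date. Assume that the asset is confined to a compact interval $[K_0,K_{N+1}]$, where $K_0<K_1$ and $K_N<K_{N+1}$. Assume also that some martingale coupling in this interval has first marginal $\mu$ and call prices $c$. Put $c_0:=\int x\,d\mu-K_0$ and $c_{N+1}:=0$. Let $\nu^c$ be the measure on $\{K_0,\dots,K_{N+1}\}$ whose call function interpolates the points $(K_i,c_i)$ linearly.

\begin{corollary}\label{cor:quotes}
Under these assumptions, let $g(y)=\sum_{i=1}^N\lambda_i(y-K_i)_+$ with $\lambda_i\ge0$. Then $u\in L^1(\mu)$ is the price function of $g$ in a local volatility martingale with values in $[K_0,K_{N+1}]$, initial law $\mu$ and call prices $c$ if and only if $(u,g)$ satisfies \eqref{eq:basic} and \eqref{eq:chord} with respect to $(\mu,\nu^c)$. In particular, only the points $b\in\{K_0,\dots,K_{N+1}\}$ enter \eqref{eq:chord}.
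\end{corollary}

\begin{proof}
Every admissible terminal law $\nu$ satisfies $\mu\cx\nu\cx\nu^c$ and $\int g\,d\nu=\lambda\cdot c=\int g\,d\nu^c$. If $g(a)<\ell(a)$, the functions $(g-\ell)_+\mathbf 1_{(-\infty,a)}$ and $(g-\ell)_+\mathbf 1_{(a,\infty)}$ are convex. Hence the wing inequalities for $\nu$ imply those for $\nu^c$. Since $\nu^c$ is itself admissible, both directions follow from Theorem~\ref{thm:main}.
\end{proof}

The new inequalities do not follow from absence of arbitrage and convexity of $u$, even in very simple cases.

\begin{example}
Let $\mu=\frac12(\delta_{-1}+\delta_1)$, let $\nu$ be uniform on $[-4,4]$, and let $g(y)=y^2$. Then $z_1+z_2=\frac{32}3$ and $G_2(r)=(4r-1)(r-1)$. Thus $r_2^-=\frac14$ and
\[
H_2(\tfrac14)=\tfrac73+\tfrac14z_2-\tfrac12z_1=\tfrac34(z_2-4).
\]
By symmetry, local volatility martingales produce exactly the prices $u(1)\in[4,\frac{20}3]$. For the middle value $\frac{16}3$, the construction gives $r_1=\frac12$ and $\eta_1=\frac12\nu_{1/2}+\frac14\nu$.

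In a general martingale coupling, $\pi^1$ may be any law on $[-4,4]$ with mean $1$ and density at most $\frac14$. The uniform law on $[-1,3]$ has the least variance among these. Hence arbitrary martingales produce the larger interval $u(1)\in[\frac73,\frac{25}3]$, and all these price functions satisfy \eqref{eq:basic}.
\end{example}

\section{Connection to Bass martingales and the VIX problem}\label{sec:vix}

For general marginals, the martingale in Theorem~\ref{thm:main} need not be continuous. We first show that, up to closure, continuous models produce the same prices.

The solution of the martingale Benamou--Brenier problem between two marginals in $\mathcal P_2(\R)$ is called stretched Brownian motion. It is a Bass martingale on each irreducible component~\cite{BBHK}. By a \emph{Bass chain} we mean a concatenation of finitely many such processes, with arbitrary intermediate dates and marginals. A Bass chain is a continuous strong Markov martingale. By \cite[Theorem~2.5]{AMP}, the Bass chains through the marginals of a square-integrable local volatility martingale $M$, along partitions of $[0,T_n]$ with vanishing mesh, converge to $M$ in finite-dimensional distributions.

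\begin{proposition}
Let $\mu_n\in\mathcal P_2(\R)$ and let $g\in L^1(\mu_n)$ be convex. Then $\mathcal U(g)$ is the $L^1$-closure of the set of price sequences generated by Bass chains with the exact marginals $\mu_0,\dots,\mu_n$ at $T_0,\dots,T_n$.
\end{proposition}

\begin{proof}
These sequences belong to the compact set $\mathcal U(g)$. Conversely, let $M$ generate $(u_k)\in\mathcal U(g)$. Let $M^j\to M$ be Bass chains as above, along partitions containing all $T_k$, and let $u^j_k$ be their price functions. By \eqref{eq:limit},
\[
\int fu_k^j\,d\mu_k=\E\bigl[f(M^j_{T_k})g(M^j_{T_n})\bigr]\to\int fu_k\,d\mu_k,\qquad f\in C_b(\R).
\]
So $(u_k)$ is the only possible limit point of the sequence $(u_k^j)$, and compactness gives convergence in $L^1$.
\end{proof}

Now let the marginals be concentrated on $(0,\infty)$, with $\log\in L^1(\mu_n)$. We regard $T_0=0$ as the expiry of the VIX future and $T_n$ as the end of its thirty-day window. Put $L(y):=-\frac2{T_n}\log y$. As in~\cite{GMN}, the squared VIX is the price at $T_0$ of $L(M_{T_n})-L(M_{T_0})$. In a local volatility martingale the VIX thus equals $v(M_{T_0})$, where $v\ge0$ and $v^2=u_0-L$ for the claim $g=L$. The price of the VIX future is $\int v\,d\mu_0$. By Jensen's inequality, it is at most
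\[
\bar\sigma:=\Bigl(\int L\,d\mu_n-\int L\,d\mu_0\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:vix}
Let $\mu_0\cx\dots\cx\mu_n$ in $\mathcal P_1(\R)$ be concentrated on $(0,\infty)$, with $\log\in L^1(\mu_n)$. Consider local volatility martingales with these marginals.
\begin{enumerate}
\item Let $n=1$. A nonnegative $v\in L^2(\mu_0)$ is the VIX function of such a martingale if and only if $L+v^2$ is convex, $\int v^2\,d\mu_0=\bar\sigma^2$, and $(L+v^2,L)$ satisfies the chord inequalities \eqref{eq:chord}.
\item Let $n=1$, let $\mu_0$ be atomless, and let $\rho\in\mathcal P_2([0,\infty))$. There is such a martingale whose VIX has law $\rho$ and is a nonincreasing function of the index if and only if
\[
v_\rho(x):=Q_\rho\bigl(\mu_0((x,\infty))\bigr)
\]
satisfies the conditions in part 1.
\item For every $n$, the attainable prices of the VIX future form a compact interval. Its upper endpoint is attained by a unique VIX function. It equals $\bar\sigma$ if and only if the constant function $\bar\sigma$ is attainable, which for $n=1$ is decided by part 1.
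\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Theorem~\ref{thm:main} with $g=L$. The condition $u\ge L$ on $J_{\mu_0}$ is automatic by Lemma~\ref{lem:convex}(ii). Part 2 follows because $v_\rho$ is, up to null sets, the only nonincreasing map that sends $\mu_0$ to $\rho$.

For part 3, Corollary~\ref{cor:convex} shows that the attainable functions $v^2$ form a nonempty, convex and compact subset of $L^1(\mu_0)$. On this set, the functional $h\mapsto\int\sqrt h\,d\mu_0$ is continuous and strictly concave. Hence its range is a compact interval and its maximizer is unique. The last assertion is the equality case of Jensen's inequality.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:dynamic}, the couplings over different periods can be chosen independently. Several VIX expiries with non-overlapping windows can therefore be tested one at a time. Overlapping windows involve several claims in the same period and are not covered by our results. Without the monotonicity assumption in part 2, fitting a VIX smile amounts to finding an element with a prescribed distribution in the convex set of attainable $v^2$. We do not give an explicit criterion for that problem.
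\end{remark}

\begin{thebibliography}{99}

\bibitem{AG} B.~Acciaio, J.~Guyon. Inversion of convex ordering: local volatility does not maximize the price of VIX futures. arXiv:1910.05750.

\bibitem{AMP} B.~Acciaio, A.~Marini, G.~Pammer. Calibration of the Bass local volatility model. arXiv:2311.14567.

\bibitem{AH} J.~Andreasen, B.~Huge. Volatility interpolation. \emph{Risk}, March 2011.

\bibitem{ATT} N.~Arkani-Hamed, H.~Thomas, J.~Trnka. Unwinding the amplituhedron in binary. \emph{J. High Energy Phys.} (2018), no.~1, 016.

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020).

\bibitem{Baker} D.~Baker. \emph{Martingales with specified marginals}. PhD thesis, Universit\'e Pierre et Marie Curie, 2012.

\bibitem{BJ} M.~Beiglb\"ock, N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44 (2016).

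\bibitem{CW} R.~V.~Chacon, J.~B.~Walsh. One-dimensional potential embedding. \emph{S\'eminaire de Probabilit\'es X}, Springer, 1976.

\bibitem{DMHL} S.~De~Marco, P.~Henry-Labord\`ere. Linking vanillas and VIX options: a constrained martingale optimal transport problem. \emph{SIAM J. Financial Math.} 6 (2015).

\bibitem{Dupire} B.~Dupire. Pricing with a smile. \emph{Risk}, January 1994.

\bibitem{EJS} N.~El~Karoui, M.~Jeanblanc-Picqu\'e, S.~E.~Shreve. Robustness of the Black and Scholes formula. \emph{Math. Finance} 8 (1998).

\bibitem{FS} H.~Frydman, B.~Singer. Total positivity and the embedding problem for Markov chains. \emph{Math. Proc. Cambridge Philos. Soc.} 86 (1979).

\bibitem{GM} T.~N.~T.~Goodman, C.~A.~Micchelli. Corner cutting algorithms for the B\'ezier representation of free form curves. \emph{Linear Algebra Appl.} 99 (1988).

\bibitem{GLOW} I.~Guo, G.~Loeper, J.~Ob{\l}\'oj, S.~Wang. Joint modelling and calibration of SPX and VIX by optimal transport. arXiv:2004.02198.

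\bibitem{Guyon} J.~Guyon. The joint S\&P 500/VIX smile calibration puzzle solved. \emph{Risk}, April 2020.

\bibitem{GMN} J.~Guyon, R.~Menegaux, M.~Nutz. Bounds for VIX futures given S\&P 500 smiles. \emph{Finance Stoch.} 21 (2017).

\bibitem{HobsonMax} D.~G.~Hobson. The maximum maximum of a martingale. \emph{S\'eminaire de Probabilit\'es XXXII}, Springer, 1998.

\bibitem{HobsonCoupling} D.~G.~Hobson. Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.} 8 (1998).

\bibitem{KM} S.~Karlin, J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959).

\bibitem{Kellerer} H.~G.~Kellerer. Markov-Komposition und eine Anwendung auf Martingale. \emph{Math. Ann.} 198 (1972).

\bibitem{KNS} A.~V.~Kolesnikov, A.~V.~Novikova, K.~O.~Sokolov. Duality for a martingale transport problem with moment constraints. arXiv:2609.03187.

\bibitem{Lowther} G.~Lowther. Fitting martingales to given marginals. arXiv:0808.2319.

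\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965).

\end{thebibliography}

\end{document}
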